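\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vect}{vec}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Optimal Error of Additive Dimension Formulas for Convex Recovery from Multiple Measurement Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex recovery of $l$ signals of length $n$ that share one Gaussian sensing matrix. Hu et al.\ place the phase transition within $O(\sqrt{n/l})$ of $\delta/l$, where $\delta$ is the statistical dimension of the descent cone. This fails in general, and we determine how far it can be repaired. For cones that satisfy a balance condition on the $l$ channels, the worst-case error of $\delta/l$ has order $\min\{n,\sqrt{nl}\}$. For arbitrary closed convex cones, exactly one formula is both additive under stacking copies of a cone and asymptotically correct for fixed $l$. Its worst-case error has order $\min\{n,\sqrt{nl}+l^2\}$. Our upper bounds and examples match up to absolute constants, at fixed confidence, for all sufficiently large $n$ and $l$. Hence an additive formula can locate every transition to within $o(n)$ if and only if $l=o(\sqrt n)$, and every balanced transition if and only if $l=o(n)$.
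\end{abstract}

\section{Introduction}

\subsection{Background and Problem Definition}
In compressive sensing with multiple measurement vectors (MMVs), one matrix $A\in\R^{m\times n}$ senses all columns of a signal $X_0\in\R^{n\times l}$. Joint sparsity and prior information are encoded in a convex function $f$, and one solves
\[
(\mbox{Mconvex})\qquad \min_X f(X)\quad\mbox{s.t.}\quad AX=AX_0 .
\]
Success means that $X_0$ is the only minimizer. Throughout, $A$ has independent standard normal entries. Hu et al.\ \cite{Hu} study in particular the program (ML1P), in which $f(X)=\|X\|_{2,1}+\lambda\|X-W\|_{2,1}$ for a prior $W$.

For $l=1$, Amelunxen et al.\ \cite{ALMT} show that the transition occurs within $O(\sqrt n)$ of the statistical dimension $\delta$ of the descent cone. The success half goes back to Gordon \cite{Gordon88}. Theorem 2.5 of \cite{Hu} asserts that, for every convex $f$ and every $l$, the transition occurs at
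\begin{equation}\label{eq:claim}
m=\delta/l+O(\sqrt{n/l}).
\end{equation}
The derivation treats $\{Z:AZ=0\}$ as a uniformly random subspace of $\R^{n\times l}$, which it is not.

In fact \eqref{eq:claim} fails for (ML1P). Take $\lambda=1$ and a unit vector $u\in\R^l$. Let every row of $W$ be $u^T$, and let every row of $X_0$ be $u^T$ or $0$. The minimizers of $f$ are the matrices whose rows lie in the segment $[0,u^T]$. So the descent cone consists of the matrices $zu^T$ with $z$ in an orthant. Its transition is near $n/2$, while $\delta/l=n/(2l)$.

It is known that extra measurement vectors need not help \cite{BF,ER}. Dey and Donoho \cite{DD} explain that a shared matrix calls for an $l\times l$ matrix state evolution. Recent preprints extend the convex Gaussian min--max theorem \cite{MCGMT} and Gordon's inequality \cite{MGordon} to matrix variables. Those comparisons are asymptotic, and \cite{MGordon} shows that the exact finite-dimensional inequality fails with two or more columns. To our knowledge, these works do not determine how the error of a corrected threshold formula must grow with $l$.

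That is the problem we solve. The statistical dimension is \emph{additive}: stacking $N$ copies of a cone multiplies it by $N$. We ask how accurate a replacement for \eqref{eq:claim} with this property can be, and for how many measurement vectors it can remain valid.

\subsection{Contributions of This Paper}
\begin{enumerate}
\item[$\bullet$] \emph{Lower bounds.} Let $n$ and $l$ exceed an absolute constant. We construct balanced cones (Definition \ref{def:bal}) whose threshold exceeds $\delta/l$ by order $\min\{n,\sqrt{nl}\}$ (Theorem \ref{thm:low1}). A second construction gives an error of order $\min\{n,l^2\}$ (Theorem \ref{thm:low2}). Both apply to every additive formula that is asymptotically correct for fixed $l$ (Corollary \ref{cor:final}).
\item[$\bullet$] \emph{Matching upper bounds.} For every closed convex cone, the threshold is within $O(\sqrt{nl}+l^2)$ of an additive quantity $d(\C)$. For balanced cones $d(\C)=\delta/l$ and the error is $O(\sqrt{nl})$ (Theorem \ref{thm:main}). So on balanced cones with $l\le n$, the error term of \eqref{eq:claim} must be multiplied by order $l$, and this suffices.
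\item[$\bullet$] \emph{An escape theorem for a shared matrix.} The main tool is a version of Gordon's escape theorem for closed convex cones of matrices. It has leading constant one and no logarithmic loss (Theorem \ref{thm:escape}).
\end{enumerate}
Our contribution is the dependence on $l$; for fixed $l$, a formula like $d(\C)$ is what the works above lead one to expect. The lower bounds concern the class (Mconvex). A particular program such as (ML1P) may have a smaller error.

\subsection{Notations}
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|X\|_{2,1}$ is the sum of the Euclidean norms of the rows. We write $|M|=(M^TM)^{1/2}$, and $M^+$ is the pseudoinverse. The polar of a cone $\C$ is $\C^\circ$, and $\Pi_\C$ is the Euclidean projection onto $\C$. The letter $G$ denotes a standard Gaussian matrix, of size $n\times l$ unless stated otherwise. The letters $K$ and $c$ denote positive absolute constants that may change from line to line.

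We use the Sudakov--Fernique inequality and the following facts; see \cite{Versh} for those without another source.
\begin{enumerate}
\item[(F1)] If $F(G)$ is $L$-Lipschitz in the Frobenius norm, then $\E e^{s(F-\E F)}\le e^{s^2L^2/2}$. Hence $\operatorname{Var}F\le L^2$ and $\|F-\E F\|_{L^p}\le KL\sqrt p$. The same holds for Haar measure on $SO(n)$, with $KL/\sqrt n$ in place of $L$.
\item[(F2)] \cite{Gordon85} If $A\in\R^{m\times N}$ and $g\in\R^N$ are standard Gaussian, and $\mathcal S\subset\R^N$ is a compact subset of the centered ball of radius $\varrho$, then
\[
\E\min_{\|v\|_2=1}\max_{x\in\mathcal S}v^TAx\ge\E\max_{x\in\mathcal S}\langle g,x\rangle-\varrho\sqrt m .
\]
Also $\E\|A\|\le\sqrt N+\sqrt m$, and $\E\sigma_{\min}(A)\ge\sqrt N-\sqrt m$ for $m\le N$.
\item[(F3)] \cite{AY} $\big\||M|-|M'|\big\|_F\le\sqrt2\,\|M-M'\|_F$.
\item[(F4)] There is a set $\mathcal N$ of at most $9^l$ unit vectors such that $\|S\|\le2\max_{u\in\mathcal N}|u^TSu|$ for all symmetric $S\in\R^{l\times l}$.
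\item[(F5)] For standard Gaussian $\Gamma\in\R^{t\times l}$, we have $\E|\Gamma|=\chi_tI$ with $t-l-1\le\chi_t^2\le t$. Indeed, $\E\tr|\Gamma|^2=tl$ and $\E\tr|\Gamma|^4=tl(t+l+1)$, so H\"older's inequality gives $\chi_t^2\ge t^2/(t+l+1)$.
\end{enumerate}

\section{Conic Geometry with a Shared Matrix}\label{sec:geom}
This section defines the threshold and the quantities that estimate it. Let $A_m$ consist of the first $m$ rows of an infinite sequence of independent standard Gaussian rows.

\begin{defn}
(Threshold)\\
For a convex cone $\C\subset\R^{n\times l}$ containing $0$, let $T(\C)$ be the least $m\ge0$ such that no nonzero $Z\in\C$ satisfies $A_mZ=0$.
\end{defn}

Almost surely $T(\C)\le n$. Problem (Mconvex) succeeds exactly when $m\ge T(\D)$, where
\[
\D=\{Z:f(X_0+\tau Z)\le f(X_0)\mbox{ for some }\tau>0\}
\]
is the descent cone \cite[Lemma 2.2]{Hu}. Every closed convex cone $\C$ is a descent cone, since we may take $f(X)=\dist(X-X_0,\C)$.

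\begin{defn}\label{def:bal}
(Statistical dimension and balanced cones)\\
A closed convex cone has statistical dimension $\delta(\C)=\E\|\Pi_\C(G)\|_F^2$. It is \emph{balanced} if both $\E[\Pi_\C(G)^T\Pi_\C(G)]$ and $\E[\Pi_{\C^\circ}(G)^T\Pi_{\C^\circ}(G)]$ are multiples of $I_l$.
\end{defn}

The two multiples are then $\delta(\C)/l$ and $n-\delta(\C)/l$. Suppose that $\C$ is invariant under a group of maps $Z\mapsto O'ZO$, with $O'$ and $O$ orthogonal, whose right factors act irreducibly on $\R^l$. Then $\C$ is balanced, because both matrices are symmetric and commute with every such $O$. For example, the closure of the descent cone of (ML1P) is balanced if the multiset of row pairs of $(X_0,W)$ is invariant under signed permutations of the channels.

We have $T(\C B)=T(\C)$ for every invertible $B\in\R^{l\times l}$, whereas $\delta(\C B)$ depends on $B$. The next definition restores this invariance.

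\begin{defn}
(Shared dimension)\\
For a closed convex cone $\C\subset\R^{n\times l}$, let
\[
\nu(\C)=\inf\big\|\E[(G-Y)^T(G-Y)]\big\|,\qquad d(\C)=\inf_{B\ \mathrm{invertible}}\nu(\C B).
\]
The first infimum is over all square-integrable random matrices $Y\in\C^\circ$ defined jointly with $G$.
\end{defn}

Taking $Y=0$ shows that $d(\C)\le\nu(\C)\le n$. Let $\C^{\oplus N}\subset\R^{Nn\times l}$ be the cone of vertical stacks of $N$ elements of $\C$.

\begin{lem}\label{lem:add}
\emph{(Additivity)}\\
For every closed convex cone, $d(\C^{\oplus N})=N\,d(\C)$.
\end{lem}
\begin{proof}
Stacking independent copies of $(G,Y)$ gives $\nu(\C^{\oplus N})\le N\nu(\C)$. Selecting a uniformly random block of a pair $(G,Y)$ for $\C^{\oplus N}$ gives the reverse inequality. Finally, $\C^{\oplus N}B=(\C B)^{\oplus N}$.
\end{proof}

The next two lemmas turn bounds for success into bounds for failure.

\begin{lem}\label{lem:polar}
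\emph{(Polarity)}\\
For every convex cone $\C$ containing $0$, closed or not, $T(\C)$ stochastically dominates $n-T(\C^\circ)$.
\end{lem}
\begin{proof}
Let $0\le m<n$. The row space of $A_{m+1}$ has the law of the kernel of $A_{n-m-1}$. So, with probability $\P\{n-T(\C^\circ)>m\}$, the cone $\C^\circ$ contains no matrix $A_{m+1}^TV$ with $V\ne0$. On this event the convex cone $A_{m+1}\C$ has polar $\{0\}$, and hence equals $\R^{(m+1)\times l}$. Some $Z\in\C$ then satisfies $A_mZ=0$ and $A_{m+1}Z\neq0$. Thus $T(\C)>m$.
\end{proof}

The second lemma replaces $A$ by a fixed operator on a space of random vectors. Related uses of $L^2$ spaces and of Gaussian couplings appear in \cite{MRSY,MZ}.

\begin{lem}\label{lem:wit}
\emph{(Witness for a large shared dimension)}\\
Let $\C$ be a closed convex cone and let $0<\mu<d(\C)$. There is a square-integrable random matrix $Z\in\C$, with $Q=\E[Z^TZ]\ne0$, that has the following property. For every $r$ and every $B\in\R^{l\times r}$, some standard Gaussian $G\in\R^{n\times r}$ on the same probability space satisfies
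\[
\E[G^TZB]=\sqrt\mu\,(B^TQB)^{1/2}.
\]
\end{lem}
\begin{proof}
Take the probability space generated by independent standard Gaussians $G_0\in\R^{n\times l}$ and $g_1,g_2,\ldots\in\R^n$. Let $\mathcal H$ be its separable Hilbert space of square-integrable random vectors in $\R^n$, with an orthonormal basis $(b_i)$. Define a bounded operator $\Xi$ on $\mathcal H$ by $\Xi b_i=g_i$, and apply it to random matrices column by column. For $V\in\mathcal H^r$, the matrix $\Xi V$ is independent of $G_0$ and has independent centered Gaussian rows with covariance $\E[V^TV]$.

Consider the convex cone
\[
\mathcal M=\{Y+\sqrt\mu\,V-\Xi V:\ Y,V\in\mathcal H^l,\ Y\in\C^\circ\mbox{ almost surely}\}.
\]
Suppose that $G_0$ lies in its closure. For every $\eps>0$ we can then write
\[
G_0+\Xi V-Y=\sqrt\mu\,V+R,\qquad \E\|R\|_F^2\le\eps^2 .
\]
Put $S=(I+\E[V^TV])^{1/2}$. The matrix $G=(G_0+\Xi V)S^{-1}$ is standard Gaussian, and $YS^{-1}\in(\C S)^\circ$. For every unit vector $u$, the norm of $(G-YS^{-1})u$ in $\mathcal H$ is at most $\sqrt\mu+\eps$. Hence $d(\C)\le\mu$, a contradiction.

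By separation, there is a nonzero $Z\in\mathcal H^l$ with $\E\langle Z,M\rangle\le0$ for all $M\in\mathcal M$. The choice $M=\Pi_{\C^\circ}(Z)$ shows that $Z\in\C$ almost surely. Varying $V$ shows that $\E\langle\Xi v,z\rangle=\sqrt\mu\,\E\langle v,z\rangle$ for every $v\in\mathcal H$ and every column $z$ of $Z$. Given $B$, the polar decomposition of $ZB:\R^r\to\mathcal H$ provides $V\in\mathcal H^r$ with $\E[V^TV]=I$ and $\E[V^TZB]=(B^TQB)^{1/2}$. Take $G=\Xi V$.
\end{proof}

\section{Estimation of the Threshold}\label{sec:upper}
We first bound $T(\C)$ by a Gaussian width, and then compare that width with $\nu(\C)$ and $\delta(\C)/l$. The first step costs $\sqrt{nl}$. The term $l^2$ enters only in the second.

\begin{defn}
(Nuclear width)\\
For a closed convex cone $\C$, let $w(\C)=\E h_\C(G)$, where
\[
h_\C(M)=\max\{\langle M,Z\rangle:Z\in\C,\ \|Z\|_*\le1\}=\min_{Y\in\C^\circ}\|M-Y\| .
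\]
\end{defn}

The two expressions agree by the minimax theorem. The function $h_\C$ is sublinear and at most $\|\cdot\|$, so it is $1$-Lipschitz. We begin with a crude bound, which disposes of cones of small width.

\begin{lem}\label{lem:crude}
\emph{(Cones of small width)}\\
If $t\ge12\sqrt n\,w(\C)$ is an integer, then $\P\{T(\C)>t\}\le2e^{-t/4}$.
\end{lem}
\begin{proof}
We may assume that $\C\ne\{0\}$ and $2\le t\le n$. Let $Z$ range over the elements of $\C$ with $\|Z\|_*=1$. Put $S_Z=|Z^T|$, so that $\tr S_Z=1$. For $A=A_t$, the function $F(A)=\min_Z\|AS_Z^{1/2}\|_F$ is $1$-Lipschitz, and it vanishes exactly when $T(\C)>t$.

Let $A'$ be an independent copy of $A$, and put $A_\pm=(A'\pm A)/\sqrt2$. These two matrices are independent and standard Gaussian. By Jensen's inequality,
\[
t-\E F^2\le\E\max_Z\langle A'^TA'-A^TA,S_Z\rangle=2\,\E\max_Z\langle A_-,A_+S_Z\rangle .
\]
By (F3), $\|A_+(S_Z-S_{Z'})\|_F\le\sqrt2\|A_+\|\,\|Z-Z'\|_F$. Conditionally on $A_+$ we apply the Sudakov--Fernique inequality. This bounds the right side by $2\sqrt2\,\E\|A_+\|\,w(\C)\le6\sqrt n\,w(\C)\le t/2$. Therefore $(\E F)^2\ge t/2-1$, and (F1) gives the claim.
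\end{proof}

The next proof uses the measurements in independent batches, as in Gross's golfing scheme \cite{Gross}, together with Gaussian conditioning as in \cite{Bolt}. After each batch we restart with the cone that remains. The point is that the errors of the batches add in quadrature.

\begin{thm}\label{thm:escape}
\emph{(Escape theorem for a shared matrix)}\\
For every closed convex cone $\C\subset\R^{n\times l}$ and every integer $q\ge l$,
\[
\P\big\{T(\C)>w(\C)^2+K\sqrt{nq}\big\}\le3e^{-q}.
\]
\end{thm}
\begin{proof}
Write $w=w(\C)$. Since $T(\C)\le n$, we may assume that $q\le n$ and $w^2\le n$.

\emph{Step 1: the batches.}
Let $J=\lfloor w/\sqrt q\rfloor$ and $x_j=(J+1-j)\sqrt q$. Then $x_0\ge w$ and $x_J=\sqrt q$. For $1\le j\le J$ put
\[
\rho=x_j/x_{j-1},\qquad\theta=1-\rho^2,\qquad\beta=\rho\sqrt\theta ,
\]
where we suppress the index $j$. These numbers satisfy
\begin{equation}\label{eq:par}
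(1-\theta)^2+\beta^2=\rho^2,\qquad\rho^2\le1-\beta^2,\qquad2\rho+\theta\le2 .
\end{equation}
Start with $\C_0=\C$, and write $h_j=h_{\C_j}$ and $w_j=w(\C_j)$. Batch $j$ consists of the next
\[
t_j=\lceil(\theta/\beta)^2w_{j-1}^2\rceil+l+1
\]
rows, and $\C_j$ is the part of $\C_{j-1}$ that they annihilate. Let $\mathcal F_j$ be the $\sigma$-field of the first $j$ batches. Since $t_j$ is $\mathcal F_{j-1}$-measurable, batch $j$ is standard Gaussian given $\mathcal F_{j-1}$.

Let $G$ be independent of all rows. Let $\kappa=K\sqrt q$ be the bound in (F1) for $L=1$ and $p=2q$. We construct matrices $N_j(G)$, depending on $G$ and $\mathcal F_j$, such that
\begin{align}
\big\|\big(h_j(G-N_j(G))-x_j\big)_+\big\|_{L^{2q}}&\le2\kappa,\label{eq:I1}\\
\E\exp\big(\|N_j(G)u\|_2^2/8\big)&\le e^{l/2}\quad\mbox{for every unit vector }u.\label{eq:I2}
\end{align}
Here all expectations include the rows. For $j=0$, take $N_0=0$.

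\emph{Step 2: one batch.}
Let $A$ be batch $j$, let $t=t_j$, and put $b=\beta\chi_t/\theta$. By (F5), $b\ge w_{j-1}$. Choose $X$ with $G-X\in\C_{j-1}^\circ$ and $\|X\|=h_{j-1}(G)$; the choice of least Frobenius norm is measurable. The matrix $M=X/\max\{b,\|X\|\}$ satisfies
\begin{equation}\label{eq:M}
\|M\|\le1,\qquad h_{j-1}(G-bM)\le\big(h_{j-1}(G)-w_{j-1}\big)_+ .
\end{equation}
Introduce independent standard Gaussians $A'\in\R^{t\times l}$ and $H\in\R^{l\times l}$, and set
\[
U=\begin{pmatrix}M\\(I-M^TM)^{1/2}\end{pmatrix},\quad
\hat A=(A\ \ A'),\quad\Gamma=\hat AU,\quad V=\Gamma|\Gamma|^{-1},\quad
\hat G=UH-(I-UU^T)\hat A^TV .
\]
The columns of $U$ and of $V$ are orthonormal. Given $(\mathcal F_{j-1},G)$, the matrix $\Gamma$ is standard Gaussian and independent of $\hat A(I-UU^T)$. Hence $\hat G$ is standard Gaussian given $(\mathcal F_{j-1},G,\Gamma)$.

Let $G'$ consist of the first $n$ rows of $\hat G$. Given $\mathcal F_{j-1}$, the matrices $G$, $\Gamma$ and $G'$ are then independent and standard Gaussian. The first $n$ rows of the identity $\hat A^TV=U|\Gamma|+UH-\hat G$ read
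\[
A^TV=M|\Gamma|+MH-G'.
\]
By \eqref{eq:par}, $\tilde G=((1-\theta)G+\beta G')/\rho$ is standard Gaussian and independent of $\mathcal F_{j-1}$. Since $\theta b=\beta\chi_t$, we obtain
\begin{equation}\label{eq:id}
G-\beta A^TV=\rho\tilde G+\theta(G-bM)-\beta M(|\Gamma|-\chi_tI)-\beta MH .
\end{equation}
Let $\E'$ denote expectation over $(A',H)$, and define
\[
N'=\rho N_{j-1}(\tilde G)-\beta M(|\Gamma|-\chi_tI),\qquad N_j(G)=\E'N' .
\]
Applying $\E'$ to \eqref{eq:id} removes its last term and gives
\[
G-N_j(G)-\beta A^T\E'V=\rho\,\E'\big[\tilde G-N_{j-1}(\tilde G)\big]+\theta(G-bM).
\]
The function $h_j$ is unchanged by the term $\beta A^T\E'V$, and $h_j\le h_{j-1}$. Sublinearity and \eqref{eq:M} therefore give
\[
h_j(G-N_j(G))-x_j\le\rho\,\E'\big[h_{j-1}(\tilde G-N_{j-1}(\tilde G))-x_{j-1}\big]+\theta\big(h_{j-1}(G)-w_{j-1}\big)_+ .
\]
By induction and (F1), the positive part of the right side has $L^{2q}$ norm at most $2\rho\kappa+\theta\kappa\le2\kappa$. This proves \eqref{eq:I1}.

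\emph{Step 3: the accumulated error.}
Condition on $(\mathcal F_{j-1},G,G')$. Write $N'u=y+\xi$, where $y=\rho N_{j-1}(\tilde G)u$ is now fixed. By (F3) and (F5), for every $x\in\R^n$ the variable $\langle x,\xi\rangle$ is centered and is a $\sqrt2\beta\|M^Tx\|_2$-Lipschitz function of $\Gamma$. For a standard Gaussian $g\in\R^n$, we have $e^{\|z\|_2^2/8}=\E_ge^{\langle g,z\rangle/2}$. Thus (F1) gives
\[
\E_\Gamma e^{\|y+\xi\|_2^2/8}\le\E_g\exp\Big(\tfrac12\langle g,y\rangle+\tfrac{\beta^2}4\|M^Tg\|_2^2\Big)\le(1+s)^{l/2}e^{(1+s)\|y\|_2^2/8},
\]
where $1+s=(1-\beta^2/2)^{-1}$. The last step is a Gaussian integral, and uses that $MM^T\preceq I$ has rank at most $l$.

By \eqref{eq:par}, $(1+s)\rho^2\le(1+s)(1-\beta^2)=1-s$. Induction and Jensen's inequality now give
\[
\E e^{\|N'u\|_2^2/8}\le e^{sl/2}\,(e^{l/2})^{1-s}=e^{l/2}.
\]
Averaging with $\E'$ preserves this bound, which proves \eqref{eq:I2}.

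\emph{Step 4: counting the rows.}
By (F4) and \eqref{eq:I2}, $\E e^{\|N_j\|^2/16}\le9^le^{l/2}$. So $\|N_j\|$ has $L^{2q}$ norm at most $K\sqrt q$. Combine this with \eqref{eq:I1} and $h_j(G)\le h_j(G-N_j)+\|N_j\|$, and average over $G$. We obtain
\[
\|(w_j-x_j)_+\|_{L^{2q}}\le K\sqrt q .
\]
Put $k=J+1-j$. Then $(\theta/\beta)^2=(2k+1)/k^2$, and $w_{j-1}\le k\sqrt q+e_j$ with $e_j\ge0$ and $\|e_j\|_{L^{2q}}\le K\sqrt q$. Hence
\[
t_j\le(2k+1)q+6\sqrt q\,e_j+3e_j^2+l+2 .
\]
Since $\sum_{k=1}^J(2k+1)q\le w^2+2Jq$, the variable $(\sum_jt_j-w^2)_+$ has $L^q$ norm at most $KJq\le K\sqrt{nq}$.

Finally take $\lceil12\sqrt n\,w_J\rceil+4q$ more rows. This number also has $L^q$ norm at most $K\sqrt{nq}$. By Lemma \ref{lem:crude}, these rows reduce $\C_J$ to $\{0\}$ except with probability $2e^{-q}$. By Markov's inequality, the total number of rows exceeds $w^2+K\sqrt{nq}$ with probability at most $e^{-q}$.
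\end{proof}

It remains to estimate the width. For general cones we smooth the operator norm with the regularizer $\tr R^{1/2}$ of Allen-Zhu, Liao and Orecchia \cite{ALO}, and reveal $G$ gradually.

\begin{lem}\label{lem:width}
\emph{(Width and dimension)}\\
Every closed convex cone satisfies
\[
w(\C)^2\le\nu(\C)+K(\sqrt{nl}+l^2).
\]
If $\C$ is balanced, then $w(\C)^2\le\delta(\C)/l+K(\sqrt{nl}+l)$.
\end{lem}
\begin{proof}
Suppose first that $\C$ is balanced. Put $X=\Pi_\C(G)$ and $a=\delta(\C)/l\le n$. Since $G-X\in\C^\circ$, we have $w(\C)^2\le\E\|X\|^2$. For a unit vector $u$, the variable $\|Xu\|_2$ is $1$-Lipschitz in $G$ and has second moment $a$. By (F1), $\max_{u\in\mathcal N}|\|Xu\|_2-\sqrt a|$ has $L^2$ norm at most $K\sqrt l$. By (F4), $\E\|X^TX-aI\|\le K(\sqrt{al}+l)$, as required.

Now let $\C$ be arbitrary, and write $\nu=\nu(\C)$. Fix $L>0$, and put $g(Y)=L\,\E\dist^2(Y+G/\sqrt{Lnl},\C^\circ)$, with distance in the Frobenius norm. This function is smooth and convex, with bounded Hessian. It satisfies $g\ge L\dist^2(\cdot,\C^\circ)$, and $g\le1$ on $\C^\circ$. For $R\succeq0$ and $0\le s<1$, define
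\begin{align*}
\phi(M,R)&=\inf_X\{\tr(XRX^T)+g(M-X)\},\\
F(s,M,R)&=\E\,\phi(M+\sqrt{1-s}\,G,R),\\
\Psi(s,M)&=\max_{R\succeq0,\ \tr R=1}\{F(s,M,R)+2\tau\tr R^{1/2}\},\qquad\tau=8\sqrt{\nu+l}.
\end{align*}
The definition of $\nu$ gives
\begin{equation}\label{eq:start}
\Psi(0,0)\le\nu+1+2\tau\sqrt l .
\end{equation}

\emph{Regularity.}
For $R\succ0$, the minimizer $X$ in $\phi$ is unique and solves $2XR=\nabla g(M-X)$. By the implicit function theorem, it is smooth in $(M,R)$. The derivatives of $\phi$ up to order two grow at most quadratically in $M$, locally uniformly in $R$. So $F$ is $C^2$ and satisfies $\partial_sF+\frac12\Delta_MF=0$.

The function $F$ is nonnegative, concave and upper semicontinuous in $R$. Replacing a singular $R$ by $(1-\eps)R+\eps I/l$ loses $O(\eps)$ in $F$ and gains order $\sqrt\eps$ in the regularizer. Hence the maximizer $R$ in $\Psi$ is positive definite. Let $\mathsf H$ be minus the Hessian of the maximized function at $R$, on the space of symmetric matrices of trace zero. The regularizer makes $\mathsf H$ positive definite. So $R$ is unique and $C^1$ in $(s,M)$, and $\Psi$ is $C^2$. Writing $\mathsf D=\partial_R\nabla_MF$ on the same space, implicit differentiation gives
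\begin{equation}\label{eq:drift}
\partial_s\Psi+\tfrac12\Delta_M\Psi=\tfrac12\tr(\mathsf H^{-1}\mathsf D^*\mathsf D).
\end{equation}

\emph{A lower bound on $\Psi$.}
Let $X$ be the minimizer at $(M+\sqrt{1-s}\,G,R)$, and put $Q=\E[X^TX]$. Optimality of $R$ means that $Q+\tau R^{-1/2}$ is a multiple of $I$. Pairing with $R$ identifies the multiple, and gives $\|Q\|\le\tr(QR)+\tau\tr R^{1/2}$. By Jensen's inequality,
\begin{equation}\label{eq:psi}
\Psi(s,M)\ge\|Q\|+L\dist^2(M-\E X,\C^\circ)\ge\frac L{L+1}\,h_\C(M)^2 .
\end{equation}
The last step uses $\|\E X\|^2\le\|Q\|$ and $h_\C(M)\le\|\E X\|+\dist(M-\E X,\C^\circ)$.

\emph{The drift.}
Let $\dot X$ be the derivative of $X$ as $R$ moves in a direction $S$. Differentiating the equation for $X$ gives $2\dot XR+2XS=-\nabla^2g\,[\dot X]$. Since $\partial_R\phi[S]=\tr(XSX^T)$ and $\nabla_M\phi=2XR$, we get
\[
\partial_R^2\phi[S,S]=2\langle\dot X,XS\rangle\le-2\|\dot XR^{1/2}\|_F^2,\qquad
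\mathsf DS=2\,\E[\dot XR+XS].
\]
Using $R\preceq I$ and $\|Q\|\le\Psi$, we conclude that $\mathsf D^*\mathsf D\preceq4\mathsf H+8\Psi\,\mathrm{Id}$.

Let $r_1,\dots,r_l$ be the eigenvalues of $R$. On symmetric matrices, minus the Hessian of $2\tau\tr R^{1/2}$ has eigenvalues $\tau/(r_i\sqrt{r_j}+r_j\sqrt{r_i})$ for $i\le j$. By concavity of $F$ and eigenvalue interlacing,
\[
\tr\mathsf H^{-1}\le\frac2\tau\sum_{i,j}r_i\sqrt{r_j}\le\frac{2\sqrt l}\tau .
\]
The operator $\mathsf H$ acts on a space of dimension at most $l^2$. So \eqref{eq:drift} is at most $2l^2+\alpha\Psi$, where $\alpha=8\sqrt l/\tau\le1$.

Let $(M_s)$ be a standard Brownian motion in $\R^{n\times l}$. By It\^o's formula, $e^{-\alpha s}\Psi(s,M_s)-2l^2s$ is a local supermartingale. It is bounded below, so it is a supermartingale. Apply \eqref{eq:start} and \eqref{eq:psi}, and then let $s\to1$ and $L\to\infty$. This gives
\[
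\E h_\C(G)^2\le(1+2\alpha)\big(\nu+1+2\tau\sqrt l+2l^2\big)\le\nu+K(\sqrt{\nu l}+l^2).
\]
Since $\nu\le n$, the lemma follows.
\end{proof}

We can now state the replacement for \eqref{eq:claim}.

\begin{thm}\label{thm:main}
\emph{(Location of the phase transition)}\\
Let $\C\subset\R^{n\times l}$ be a closed convex cone. For $\eta\in(0,1)$, put $\Delta_\eta=\sqrt{n(l+\log(1/\eta))}$.
\begin{enumerate}
\item[(a)] With probability at least $1-\eta$, we have $|T(\C)-d(\C)|\le K(\Delta_\eta+l^2)$.
\item[(b)] If $\C$ is balanced, then $d(\C)=\delta(\C)/l$. Moreover, every descent cone $\D$ with closure $\C$ satisfies $|T(\D)-\delta(\C)/l|\le K\Delta_\eta$ with probability at least $1-\eta$.
\end{enumerate}
\end{thm}
\begin{proof}
We may assume that $l\le n$. We use Theorem \ref{thm:escape} with $q=l+\lceil\log(6/\eta)\rceil$, so that each application fails with probability at most $\eta/2$.

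(a) Choose $B$ with $\nu(\C B)\le d(\C)+1$. Since $T(\C)=T(\C B)$, Theorem \ref{thm:escape} and Lemma \ref{lem:width} give the upper bound.

For the lower bound, we may assume that $\mu=d(\C)-1>0$. Take $Z$ and $Q$ from Lemma \ref{lem:wit}. Factor $Q=\mu D^TD$, where $D\in\R^{r\times l}$ has rank $r$ and $1\le r\le l$. The closed convex cone $\C'=\{Z'\in\R^{n\times r}:Z'D\in\C\}$ satisfies $T(\C')\le T(\C)$.

Put $Z'=ZD^+$. Then $Z'D=Z$ almost surely, so $Z'\in\C'$. Also $\E[Z'^TZ']=\mu I$. Lemma \ref{lem:wit} supplies $G\in\R^{n\times r}$ with $\E[G^TZ']=\mu I$. Therefore
\[
\E[(G-Z')^T(G-Z')]=(n-\mu)I,
\]
and so $\nu((\C')^\circ)\le n-\mu$. Apply Theorem \ref{thm:escape} and Lemma \ref{lem:width} to $(\C')^\circ$, and then Lemma \ref{lem:polar} to $\C'$.

(b) Apply Theorem \ref{thm:escape} and the balanced case of Lemma \ref{lem:width} to both $\C$ and $\C^\circ$. The upper bound follows from $T(\D)\le T(\C)$. The lower bound follows from Lemma \ref{lem:polar}, because $\D^\circ=\C^\circ$.

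Finally, $\C^{\oplus N}$ is balanced and has statistical dimension $N\delta(\C)$. So $T(\C^{\oplus N})/N\to\delta(\C)/l$ in probability. By (a) and Lemma \ref{lem:add}, the limit also equals $d(\C)$.
\end{proof}

\section{Verification of Optimality}\label{sec:lower}
We now show that each error term in Theorem \ref{thm:main} is necessary. In both constructions the whole transition is displaced: recovery still fails with probability at least $0.9$ well beyond the predicted threshold. Throughout this section, $\min\{n,l\}$ exceeds a sufficiently large absolute constant.

\subsection{Balanced Cones and the Term $\sqrt{nl}$}
In the first construction, $\delta/l$ reflects the average eigenvalue of an $l\times l$ random matrix, while failure is caused by its largest eigenvalue.

\begin{thm}\label{thm:low1}
\emph{(Lower bound for balanced cones)}\\
There is a balanced cone $\C\subset\R^{n\times l}$ such that, with probability at least $0.9$,
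\[
T(\C)\ge\delta(\C)/l+c\min\{n,\sqrt{nl}\}.
\]
\end{thm}
\begin{proof}
Suppose first that $l\le c_0n$, for a constant $c_0\le1/2$ chosen below. Split each matrix $Z$ into its first $l$ rows $Z_1$ and its remaining $k=n-l$ rows $Z_2$. Let
\[
\C=\{Z:\tr Z_1\ge\|Z_2\|_*\},\qquad\mbox{so that}\qquad
\C^\circ=\{Y:Y_1=-sI,\ \|Y_2\|\le s\mbox{ for some }s\ge0\}.
\]
This is the closure of the descent cone of the norm $\|X_1\|_{2,1}+\|X_2\|_*$ at the joint-sparse signal with blocks $-I$ and $0$. It is invariant under $(Z_1,Z_2)\mapsto(O^TZ_1O,Z_2O)$ for every orthogonal $O$, so it is balanced.

To bound $\delta(\C)=\E\dist^2(G,\C^\circ)$, take $s=\sqrt k/2$ and $Y_2=sG_2|G_2|^{-1}$. By (F5),
\begin{equation}\label{eq:delta}
\delta(\C)/l\le(l+s^2)+(k-2s\chi_k+s^2)\le k/2+2l+1\le n/2+2l .
\end{equation}

Next suppose that $\alpha=1-m/n$ lies in $[1/4,3/4]$. Let $P$ be the orthogonal projection onto $\ker A_m$, and let $M$ be its upper left $l\times l$ block. Let $\xi$ be a uniformly chosen eigenvalue of $M-\alpha I$. Then $\E\xi=0$. The identity $P_{11}=\sum_jP_{1j}^2$ and the beta law of $P_{11}$ give
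\[
\E\xi^2\ge(l-1)\,\E P_{12}^2=\frac{(l-1)\,n\,\alpha(1-\alpha)}{(n-1)(n+2)}\ge\frac{cl}n .
\]
By (F1) on $SO(n)$ and (F4), $\E\xi^4\le\E\|M-\alpha I\|^4\le K(l/n)^2$. H\"older's inequality now yields
\[
\E(\lambda_{\max}(M)-\alpha)_+\ge\E\xi_+=\tfrac12\E|\xi|\ge c\sqrt{l/n}.
\]
By (F1), the variable $(\lambda_{\max}(M)-\alpha)_+$ has variance at most $K/n$. Since $l$ is large, there is an absolute constant $0<c_1\le1/4$ such that $\lambda_{\max}(M)>\alpha+c_1\sqrt{l/n}$ with probability at least $0.9$.

Take $m=\lfloor n/2+c_1\sqrt{nl}\rfloor$. On this event $\sigma=\lambda_{\max}(M)>1/2$. Let $u$ be a corresponding unit eigenvector, and put $z=P\binom u0\in\ker A_m$. Then $z_1=\sigma u$ and $\|z_2\|_2^2=\sigma-\sigma^2<\sigma^2$. So $zu^T$ lies in the interior of $\C$, and $T(\C)\ge m+1$. By \eqref{eq:delta},
\[
T(\C)-\delta(\C)/l\ge c_1\sqrt{nl}-2l .
\]
This is at least $c_1\sqrt{nl}/2$ if we take $c_0=c_1^2/16$.

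Suppose now that $l>c_0n$. Let $r$ be the largest odd integer not exceeding $\min\{n,l\}$. Let $\C$ be the subspace in which the first $r$ columns form a symmetric $r\times r$ matrix followed by zero rows, and each other column is supported on the first $(r+1)/2$ rows. Then $\E[\Pi_\C(G)^T\Pi_\C(G)]=\frac{r+1}2I$. The projections of $G$ onto $\C$ and $\C^\circ$ are independent and centered. Hence $\C$ is balanced, with $\delta(\C)/l=(r+1)/2$.

For $m<r$, the first $r$ columns of $A_m$ annihilate some nonzero $z\in\R^r$, and hence the symmetric matrix $zz^T$. Therefore $T(\C)\ge r$, and $T(\C)-\delta(\C)/l\ge(r-1)/2\ge cn$.
\end{proof}

For $l\le c_0n$ the error occurs with both signs. A subspace that meets the interior of $\C$ has an orthogonal complement that meets $\C^\circ$ only at $0$. Thus $T(\C^\circ)\le n-m\le\delta(\C^\circ)/l-c\sqrt{nl}$ with probability at least $0.9$.

\subsection{General Cones and the Term $l^2$}
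The equation $AZ=0$ is preserved when $Z$ is multiplied on the right by any matrix $S$. So a group of $k$ columns can carry about $k^2$ free parameters. The second construction copies these parameters into one further column, where they absorb order $k^2$ measurements. The shared dimension underestimates this effect, because it uses only the average of $Z^TZ$ over the random choice of $S$.

\begin{thm}\label{thm:low2}
\emph{(Lower bound for general cones)}\\
There is a closed convex cone $\C\subset\R^{n\times l}$ such that, with probability at least $0.9$,
\[
T(\C)\ge d(\C)+c\min\{n,l^2\}.
\]
\end{thm}
\begin{proof}
\emph{Step 1: the cone.}
Let $k$ be the largest integer with $k+1\le l$ and $2k^2+k+1\le n$. Then $k^2\ge c\min\{n,l^2\}$. Fix $\eps=10^{-8}$. All limits below are taken as $k\to\infty$.

Let $\Gamma$ be the symmetric part of a standard Gaussian $k\times k$ matrix. By Wigner's theorem, the empirical spectral law of $\Gamma/\sqrt k$ tends to the semicircle law on $[-\sqrt2,\sqrt2]$. Hence $\omega=\E\|\Gamma\|_*$ satisfies $\omega/k^{3/2}\to4\sqrt2/(3\pi)\in(0.6,0.61)$. Put $\gamma=\omega/(\eps k)$.

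Let $\C$ consist of the matrices
\[
Z=\begin{pmatrix}\gamma t&0\\ \vect(2S-tI)&0\\0&S\\0&U\end{pmatrix},
\qquad0\preceq S\preceq tI,\qquad U^TU\preceq\eps^2tS,
\]
padded with zero rows and columns. Here $t\ge0$, the matrix $S\in\R^{k\times k}$ is symmetric, and $U\in\R^{k^2\times k}$. Given the other constraints, the last one is equivalent to $\left(\begin{smallmatrix}\eps tI&U\\U^T&\eps S\end{smallmatrix}\right)\succeq0$. So $\C$ is a closed convex cone.

We show that $T(\C)>(1-3\eps)^2\eps^2k^2$ with probability tending to one, and that $d(\C)\le(1-6\eps)^2\eps^2k^2$ for large $k$. These two bounds prove the theorem.

\emph{Step 2: the threshold is large.}
Let $m=\lfloor(1-3\eps)^2\eps^2k^2\rfloor$. Let $a,A^{(0)},A^{(1)},A^{(2)}$ be the column blocks of $A_m$ that match the four row blocks of $Z$. Each estimate in this step holds with probability tending to one.

The set $\mathcal S$ of symmetric $k\times k$ matrices of norm at most $1$ has Gaussian width $\omega$ and Frobenius radius $\sqrt k$. We have $\sqrt{km}\le1.7\eps\omega$. By (F1) and (F2), the support function of the convex set $A^{(0)}\vect\mathcal S$ is at least $(1-2\eps)\omega$ on the unit sphere. So this set contains the centered ball of that radius. Since $\|\gamma a\|_2=(1-3\eps+o(1))\omega$, some $J\in\mathcal S$ solves $A^{(0)}\vect J=-\gamma a$.

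Take $t=1$, $S=(I+J)/2$ and $U=-(A^{(2)})^+A^{(1)}S$. Then $A_mZ=0$. By (F1) and (F2),
\[
\|(A^{(2)})^+A^{(1)}\|\le\frac{\sqrt m+o(k)}{k-\sqrt m-o(k)}\le\eps .
\]
Hence $U^TU\preceq\eps^2S^2\preceq\eps^2S$. Thus $Z\in\C$, and $T(\C)\ge m+1$.

\emph{Step 3: the first column of a witness.}
Suppose that $d(\C)>\mu$, where $\sqrt\mu=(1-6\eps)\eps k$. Take $Z$ from Lemma \ref{lem:wit}, and scale it so that $\E t^2=1$. We show that $S$ must be close to a random projection of rank about $k/2$.

Apply the lemma to the first column of $Z$, whose $L^2$ norm is at least $\gamma$. We obtain a standard normal $g$ and a copy of $\Gamma$ such that
\[
\gamma\,\E[gt]+\E\langle\Gamma,2S-tI\rangle\ge\gamma\sqrt\mu .
\]
Now $\E[gt]\le1$, $\|2S-tI\|\le t$ and $\operatorname{Var}\|\Gamma\|_*\le k$. For large $k$, this gives
\begin{equation}\label{eq:tight}
(1-7\eps)\omega\le\E\langle\Gamma,2S-tI\rangle\le\E[t\|\Gamma\|_*]\le(\E t+\eps)\,\omega .
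\end{equation}
In particular $1-8\eps\le\E t\le1$, and so $\|t-1\|_{L^2}\le4\sqrt\eps$.

Work in an eigenbasis of $\Gamma$, with eigenvalues $\lambda_i$. Let $P$ project onto the eigenvectors with $\lambda_i>0$. Put $y_i=t-S_{ii}$ if $\lambda_i>0$, and $y_i=S_{ii}$ otherwise. Then $0\le y_i\le t$, and
\[
2\sum_i|\lambda_i|y_i=t\|\Gamma\|_*-\langle\Gamma,2S-tI\rangle .
\]
By \eqref{eq:tight}, $\E\sum_i|\lambda_i|y_i\le4\eps k^{3/2}$. By the semicircle law, the number of indices with $|\lambda_i|\le\sqrt{\eps k}$ has $L^2$ norm at most $\sqrt\eps\,k$ for large $k$. Splitting the sum at this level shows that
\[
y=\sum_iy_i=\tr P(tI-S)+\tr(I-P)S
\]
satisfies $\E y\le5\sqrt\eps\,k$. Since $y\le tk$, we also have
\begin{equation}\label{eq:ty}
\E[ty]\le\E y+k\|t-1\|_{L^2}\le9\sqrt\eps\,k .
\end{equation}
From $S^2\preceq tS$ we get $\|S-tP\|_F^2\le ty$. Therefore
\begin{equation}\label{eq:close}
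(\E\|S-P\|_F^2)^{1/2}\le(3\eps^{1/4}+4\sqrt\eps)\sqrt k\le0.07\sqrt k .
\end{equation}

\emph{Step 4: the other columns of the witness.}
Apply Lemma \ref{lem:wit} to the next $k$ columns. We obtain standard Gaussians $G_1\in\R^{k\times k}$ and $G_2\in\R^{k^2\times k}$ with
\begin{equation}\label{eq:contra}
\E\langle G_1,S\rangle+\E\langle G_2,U\rangle=\sqrt\mu\,\tr\big(\E[S^2+U^TU]\big)^{1/2}\ge\sqrt\mu\,\tr(\E S^2)^{1/2}.
\end{equation}
The quantity $\tr(\E S^2)^{1/2}$ is the nuclear norm of $S$ as an operator from $\R^k$ to $L^2$. By the symmetry $\Gamma\mapsto-\Gamma$, we have $\E P^2=I/2$. The triangle inequality and \eqref{eq:close} give $\tr(\E S^2)^{1/2}\ge(2^{-1/2}-0.07)k$. So the right side of \eqref{eq:contra} is at least $0.63\,\eps k^2$.

On the left side, $\E\langle G_1,S\rangle\le k^{3/2}$, and $\|G_2\|$ has $L^2$ norm at most $(1+o(1))k$. The constraint on $U$ gives
\[
\|U\|_*\le\|UP\|_*+\sqrt k\,\|U(I-P)\|_F\le\eps\big(t\tr P+\sqrt{kty}\big).
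\]
We have $\|\tr P\|_{L^2}=(1/2+o(1))k$ and $\|t-1\|_{L^2}\le4\sqrt\eps$. Together with \eqref{eq:ty}, these bound the $L^2$ norm of $\|U\|_*$ by $(0.57+o(1))\eps k$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:contra} is at most $(0.57+o(1))\eps k^2$. This is a contradiction for large $k$, so $d(\C)\le\mu$.
\end{proof}

\subsection{Other Additive Formulas}
The two lower bounds do not depend on our choice of $d(\C)$.

\begin{cor}\label{cor:final}
\emph{(Optimality among additive formulas)}\\
Fix $l$. Let $\Phi$ assign a real number to every closed convex cone of matrices with $l$ columns. Suppose that, for every such cone $\C$,
\begin{enumerate}
\item[(i)] $\Phi(\C^{\oplus N})=N\Phi(\C)$ for all $N$, and
\item[(ii)] $\big(T(\C^{\oplus N})-\Phi(\C^{\oplus N})\big)/N\to0$ in probability as $N\to\infty$.
\end{enumerate}
Then $\Phi=d$, and $d$ has both properties. If $\min\{n,l\}$ is sufficiently large, some closed convex cone $\C\subset\R^{n\times l}$ satisfies
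\[
T(\C)-\Phi(\C)\ge c\min\{n,\sqrt{nl}+l^2\}
\]
with probability at least $0.9$. Some balanced cone satisfies the same bound with $\min\{n,\sqrt{nl}\}$.
\end{cor}
\begin{proof}
Lemma \ref{lem:add} and Theorem \ref{thm:main}(a) show that $d$ satisfies (i) and (ii). Both $\Phi(\C)$ and $d(\C)$ are therefore the limit in probability of $T(\C^{\oplus N})/N$, so they are equal. The lower bounds follow from Theorems \ref{thm:low1} and \ref{thm:low2}, since $d=\delta/l$ on balanced cones.
\end{proof}

\section{Conclusion}
We have determined, up to absolute constants, how far the statistical-dimension prediction for convex MMV recovery can be repaired by an additive formula. On balanced cones, the location $\delta/l$ proposed in \cite{Hu} has worst-case error of order $\min\{n,\sqrt{nl}\}$. On arbitrary closed convex cones it must be replaced by $d(\C)$, whose worst-case error has order $\min\{n,\sqrt{nl}+l^2\}$. The two terms exchange dominance at $l\asymp n^{1/3}$. Once $l$ reaches order $\sqrt n$, a prediction with error $o(n)$ must either use more structure of the program or give up additivity.

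\end{document}
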